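\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\thmtitle}[1]{\textit{(\textbf{#1}.)}}
\newenvironment{pf}{\par\textit{Proof:} }{\hfill$\blacksquare$\par\smallskip}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
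\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{remark}[theorem]{\textbf{Remark}}

\title{Equilibria and Best Response Dynamics of the Katz Centrality Allocation Game: A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the network formation game of Balaji R, Wankhede and Tallapragada, in which each agent spreads a budget over its admissible outgoing links so as to maximize its Katz centrality. As in their work, every agent has at least one admissible link, the discount factor is normalized to one, and all budgets are below one. They proved that a fixed point equation characterizes the Nash equilibria, that all equilibria have the same centralities, and that sequential best response dynamics (BRD) converges to the equilibrium set if every agent updates infinitely often. We give a short, self-contained proof of these results in full. It rests on one linear identity, classical in dynamic programming, and needs no decomposition of walks, no fractional programming and no fixed point theorem. Under the same assumptions, we also show that the equilibrium set is a product of simplices, and that BRD enters it after finitely many steps and stays there.
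\end{abstract}

\begin{IEEEkeywords}
Network formation games, Katz centrality, best response dynamics, policy improvement.
\end{IEEEkeywords}

\section{Introduction}

When agents build a network in order to gain influence, the worth of a link depends on what all the other agents have built. Katz centrality~\cite{Katz} expresses this dependence by counting walks of every length. It also makes an agent's utility nonlinear in its own decision, because a walk can return to the agent and use its links again. Equilibrium analysis, however, needs only the \emph{sign} of a change in utility. In this note we read that sign from a linear expression, and so obtain a short proof of the main theorems on the resource allocation game introduced in~\cite{BWT}.

\subsubsection*{Literature review}
The work~\cite{BWT} characterizes the Nash equilibria of the game (Theorem~3.5 there) and proves that BRD converges to them (Theorem~3.7 there). Its argument splits walks at their first visit to the deviating agent and derives a linear-fractional formula for that agent's utility. It then shows that the denominator is positive, obtains best responses by transforming to a linear program, and compares equilibria through the Banach fixed point theorem. We know of no other proof of these theorems. Among related games, \cite{TG} and~\cite{ACHR} combine Katz-type benefits with link costs, and~\cite{CCCF} treats PageRank maximization as a potential game.

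Our method comes from Markov decision processes. Lemma~\ref{lem:identity} below is the computation behind Howard's policy improvement~\cite{Howard}, also known as the performance difference identity~\cite{KL}, with agents in place of states and allocations in place of actions. Its use to pass from local to global optimality is also Howard's. The fact that a change of policy at one state moves all values in the same direction appears in~\cite{MS} and in the line theorem of~\cite{Dadashi}. The algorithm of~\cite{WD}, which maximizes the value of one state at a time using the Sherman--Morrison formula, is the counterpart of BRD in that setting. The paper~\cite{FABG} applies Markov decision processes to the choice of links for PageRank. We use none of these results as a black box, and we make no reduction to a decision process.

\subsubsection*{Contributions}
All statements are under the standing assumptions (SA1) and (SA2) of~\cite{BWT}, recalled in Section~\ref{sec:model}.
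\begin{enumerate}
\item We prove Theorems~3.5 and~3.7 of~\cite{BWT} in full, as Theorems~\ref{thm:ne} and~\ref{thm:brd}. The identity we use is not new. Our observation is that it alone supplies what these theorems need. Applied to a deviation by one agent, it replaces the walk decomposition and the fractional formula. Applied to a deviation by all agents, it replaces the contraction argument. We keep the map $\bv$ of~\cite{BWT}, its best response criterion (with a new proof), and its final passage to the limit.

\item The same proof shows that equilibria exist, which~\cite{BWT} addresses in a remark with the proof omitted. It also shows that every equilibrium maximizes all centralities simultaneously.

\item Going beyond~\cite{BWT}, we show that the equilibrium set is a product of simplices for every underlying topology. If every agent updates infinitely often, BRD reaches this set in finite time, however ties are broken. The proof of the two main theorems does not use these additions.
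\end{enumerate}

\subsubsection*{Notation}
Vectors and matrices are set in bold, and inequalities between them are entrywise. We write $\zero$ and $\one$ for the vectors of zeros and of ones, $\be_i$ for the $i$th coordinate vector, and $\bI$ for the identity matrix.

\section{Model and Problem Setup}\label{sec:model}

We recall the game of~\cite{BWT}, along with the elementary facts that make it well defined.

\subsubsection*{Allocations, budgets, underlying topology and centrality}
The agents are $\V=\{1,\dots,n\}$. A fixed digraph on $\V$, the \emph{underlying topology}, gives agent $i$ a set $\N_i\subseteq\V$ of out-neighbors, which may contain $i$. Agent $i$ has a budget $B_i>0$ and picks an allocation from
\[
\K_i:=\{\bw_i\in\real^n_{\ge0} : \one^\top\bw_i\le B_i,\ w_{ij}=0 \text{ for } j\notin\N_i\}.
\]
The set of profiles $\K:=\K_1\times\dots\times\K_n$ is compact. We write $\bw=(\bw_i,\bw_{-i})$ to single out agent $i$. A profile $\bw$ defines a weighted network whose adjacency matrix $\bA(\bw)$ has $i$th row $\bw_i^\top$. The following assumptions hold throughout.

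\smallskip
\textbf{(SA1)} Every $\N_i$ is nonempty.

\textbf{(SA2)} Every $B_i$ is less than $1$, and the discount factor is $1$.
\smallskip

The vector of Katz centralities is then
\[
\bc(\bw):=\sum_{m\ge1}\bA(\bw)^m\one\ \ge\ \zero .
\]
Any discount factor $\delta>0$ with $\delta\max_iB_i<1$ reduces to this case on multiplying weights and budgets by $\delta$.

The row sums of $\bA(\bw)$ are at most $\max_iB_i<1$. Hence the series converges uniformly on $\K$, the map $\bc$ is continuous, and
\begin{equation}\label{eq:R}
\bR(\bw):=[\bI-\bA(\bw)]^{-1}=\sum_{m\ge0}\bA(\bw)^m\ \ge\ \bI .
\end{equation}
Splitting off the first term of the series for $\bc$ gives
\begin{equation}\label{eq:rec}
\bc(\bw)=\bA(\bw)[\one+\bc(\bw)].
\end{equation}

For $\bx\in\real^n_{\ge0}$ and $\by_i\in\K_i$, the constraints give
\begin{equation}\label{eq:v}
\by_i^\top(\one+\bx)\ \le\ B_i\Big[1+\max_{j\in\N_i}x_j\Big]=:v_i(\bx).
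\end{equation}
Equality holds exactly when $\by_i$ spends the whole budget $B_i$ on agents in $\argmax_{j\in\N_i}x_j$. We denote the set of such allocations by $\Sset_i(\bx)$; it is nonempty by (SA1). The map $\bv:=(v_1,\dots,v_n)^\top$ is continuous.

\subsubsection*{The game}
The utility of agent $i$ is $c_i$. Its set of best responses,
\[
\BR_i(\bw_{-i}):=\argmax_{\by_i\in\K_i}c_i(\by_i,\bw_{-i}),
\]
is nonempty because $c_i$ is continuous and $\K_i$ is compact. The set of Nash equilibria is
\[
\NE:=\{\bw\in\K:\bw_i\in\BR_i(\bw_{-i})\text{ for all }i\in\V\}.
\]

\subsubsection*{The formation process}
Sequential BRD starts from any $\bw(0)\in\K$. At step $k\ge1$, one agent $i_k$ replaces its allocation by an arbitrary element of $\BR_{i_k}(\bw_{-i_k}(k-1))$, and the others keep theirs. The resulting profile is $\bw(k)$.

\section{Analysis of Equilibria and of Sequential BRD}\label{sec:main}

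This section contains the whole proof of the two main theorems. We start by comparing two arbitrary profiles.

\begin{lemma}\label{lem:identity}
\thmtitle{Comparison identity}
For $\bw,\by\in\K$, define $\bg\in\real^n$ by $g_i:=\by_i^\top[\one+\bc(\bw)]-c_i(\bw)$. Then
\begin{equation}\label{eq:id}
\bc(\by)-\bc(\bw)=\bR(\by)\,\bg .
\end{equation}
\end{lemma}

\begin{pf}
By~\eqref{eq:rec} at $\by$,
\begin{align*}
\bc(\by)-\bc(\bw)&=\bA(\by)[\one+\bc(\by)]-\bc(\bw)\\
&=\bA(\by)[\bc(\by)-\bc(\bw)]+\bg .
\end{align*}
Solving for $\bc(\by)-\bc(\bw)$ gives~\eqref{eq:id}.
\end{pf}

The number $g_i$ is what agent $i$ would gain from $\by_i$ if the centralities of its neighbors stayed at their old values. All feedback through the network is contained in $\bR(\by)$. We never compute this matrix, since $\bR(\by)\ge\bI$ already gives the signs we need.

\begin{lemma}\label{lem:br}
\thmtitle{Unilateral deviations}
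Let $\bw\in\K$ and $i\in\V$.
\begin{enumerate}
\item If $\by=(\by_i,\bw_{-i})\in\K$ and $c_i(\by)\ge c_i(\bw)$, then $\bc(\by)\ge\bc(\bw)$.
\item $\bw_i\in\BR_i(\bw_{-i})$ if and only if $c_i(\bw)=v_i(\bc(\bw))$, or equivalently $\bw_i\in\Sset_i(\bc(\bw))$.
\end{enumerate}
\end{lemma}

\begin{pf}
Take any $\by=(\by_i,\bw_{-i})\in\K$. By~\eqref{eq:rec}, $g_j=0$ for $j\ne i$. So~\eqref{eq:id} and~\eqref{eq:R} give
\[
\bc(\by)-\bc(\bw)=g_i\,\bR(\by)\be_i,\qquad \bR(\by)\be_i\ge\be_i .
\]
Thus $c_i(\by)-c_i(\bw)$ has the same sign as $g_i$, and $g_i\ge0$ implies $\bc(\by)\ge\bc(\bw)$. This proves Claim~1.

It also shows that $\bw_i$ is a best response if and only if no $\by_i\in\K_i$ has $g_i>0$. Since $c_i(\bw)=\bw_i^\top[\one+\bc(\bw)]$, this means that $\bw_i$ maximizes $\by_i^\top[\one+\bc(\bw)]$ over $\K_i$. By~\eqref{eq:v}, the maximum is $v_i(\bc(\bw))$ and the set of maximizers is $\Sset_i(\bc(\bw))$. This proves Claim~2.
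\end{pf}

We now characterize the equilibria. The next result contains~\cite[Theorem~3.5]{BWT}.

\begin{theorem}\label{thm:ne}
\thmtitle{Nash equilibria and their common centrality vector}
Assume (SA1) and (SA2).
\begin{enumerate}
\item A profile $\bw\in\K$ lies in $\NE$ if and only if $\bv(\bc(\bw))=\bc(\bw)$.
\item If $\bw\in\NE$ and $w_{ij}>0$, then $c_i(\bw)=B_i[1+c_j(\bw)]$.
\item $\NE$ is nonempty, and there is a unique $\bc^*\in\real^n_{\ge0}$ with $\NE=\{\bw\in\K:\bc(\bw)=\bc^*\}$. Moreover, $\bc(\by)\le\bc^*$ for all $\by\in\K$.
\end{enumerate}
\end{theorem}

\begin{pf}
Claim~1 is Lemma~\ref{lem:br}(2) for all agents. In Claim~2, the same lemma shows that $j$ has the largest centrality in $\N_i$, so $c_i(\bw)=v_i(\bc(\bw))=B_i[1+c_j(\bw)]$.

For Claim~3, let $\bw\in\NE$ and $\by\in\K$. By~\eqref{eq:v} and Claim~1, $\bg\le\bv(\bc(\bw))-\bc(\bw)=\zero$. As $\bR(\by)$ is nonnegative, \eqref{eq:id} gives
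\[
\bc(\by)\le\bc(\bw).
\]
Any two equilibria therefore dominate each other, and so have the same centralities. An equilibrium exists: a maximizer of $\one^\top\bc$ on $\K$ is one, because by Lemma~\ref{lem:br}(1) a profitable deviation would raise one centrality and lower none. Hence the only candidate for $\bc^*$ is the common centrality vector of the equilibria, and it dominates every $\bc(\by)$. Conversely, a profile with centralities $\bc^*$ is an equilibrium, since no deviation gives agent $i$ more than $c_i^*$.
\end{pf}

We end the section with the convergence result, which contains~\cite[Theorem~3.7]{BWT}.

\begin{theorem}\label{thm:brd}
\thmtitle{BRD converges to the equilibrium set}
Assume (SA1) and (SA2). Consider any run of sequential BRD, from any $\bw(0)\in\K$, in which every agent updates infinitely often. Then every subsequential limit of $\{\bw(k)\}$ lies in $\NE$, and $\bc(\bw(k))\to\bc^*$.
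\end{theorem}

\begin{pf}
By Lemma~\ref{lem:br}(1), the vectors $\bc(\bw(k))$ are nondecreasing. They are bounded by $\bc^*$, so they converge to some $\bar\bc$. Fix $i$. By Lemma~\ref{lem:br}(2), $c_i(\bw(k))=v_i(\bc(\bw(k)))$ at each of the infinitely many steps with $i_k=i$. Letting $k\to\infty$ along these steps gives $\bar c_i=v_i(\bar\bc)$. Any subsequential limit $\bar\bw$ lies in $\K$ and has $\bc(\bar\bw)=\bar\bc$, so $\bar\bw\in\NE$ by Theorem~\ref{thm:ne}(1). Such a limit exists by compactness, and hence $\bar\bc=\bc^*$.
\end{pf}

\section{More About the Equilibrium Networks}

The main theorems are now proved. One further use of the identity describes all equilibrium networks.

\begin{theorem}\label{thm:product}
\thmtitle{The equilibrium set is a product of simplices}
Under (SA1) and (SA2),
\[
\NE=\Sset_1(\bc^*)\times\dots\times\Sset_n(\bc^*).
\]
\end{theorem}

\begin{pf}
Apply~\eqref{eq:id} with $\bw\in\NE$ and $\by\in\K$. By Theorem~\ref{thm:ne}, $\bc(\bw)=\bc^*=\bv(\bc^*)$, so $g_i=\by_i^\top(\one+\bc^*)-v_i(\bc^*)$. Since $\bR(\by)$ is invertible, $\bc(\by)=\bc^*$ if and only if $\bg=\zero$. By the equality case of~\eqref{eq:v}, this means that $\by_i\in\Sset_i(\bc^*)$ for all $i$.
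\end{pf}

The set $\Sset_i(\bc^*)$ is the simplex with vertices $B_i\be_j$, $j\in\argmax_{l\in\N_i}c_l^*$. Choosing one vertex for each agent gives an equilibrium in which every agent has a single outgoing link. The product form also lets us sharpen Theorem~\ref{thm:brd}, by the argument used for turnpike theorems in dynamic programming~\cite{Shapiro}.

\begin{corollary}\label{cor:finite}
\thmtitle{BRD reaches equilibrium in finite time}
Under the hypotheses of Theorem~\ref{thm:brd}, $\bw(k)\in\NE$ for all sufficiently large $k$.
\end{corollary}

\begin{pf}
Since $\bc(\bw(k))\to\bc^*$, there is a $T$ such that, for all $k\ge T$ and all $j,l\in\V$, the inequality $c_j^*<c_l^*$ implies $c_j(\bw(k))<c_l(\bw(k))$. Hence $\Sset_i(\bc(\bw(k)))\subseteq\Sset_i(\bc^*)$ for all $i$ and all $k\ge T$. By Lemma~\ref{lem:br}(2), every allocation that agent $i$ chooses from step $T$ on lies in $\Sset_i(\bc^*)$. Once all agents have updated after step $T$, the profile is therefore in $\NE$ by Theorem~\ref{thm:product}, and it remains there.
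\end{pf}

The remark on existence in~\cite{BWT} outlines finite termination for a modified process, in which agents make only strictly improving, single-link moves. Corollary~\ref{cor:finite} requires neither restriction.

\begin{remark}
\thmtitle{Uniqueness of the fixed point}
The proof in~\cite{BWT} also shows that $\bc^*$ is the only fixed point of $\bv$ in $\real^n_{\ge0}$. This too follows without a contraction. Suppose $\bv(\bx)=\bx\ge\zero$, and pick $\bw_i\in\Sset_i(\bx)$ for each $i$. Then $\bx=\bA(\bw)(\one+\bx)$. By~\eqref{eq:R} and~\eqref{eq:rec}, the only solution of this linear system is $\bc(\bw)$. Theorem~\ref{thm:ne} now gives $\bw\in\NE$ and $\bx=\bc^*$.
\end{remark}

\section{A Worked Example}

Let $n=2$, $\N_1=\N_2=\{1,2\}$, $B_1=2/3$ and $B_2=1/2$. The table shows a run of BRD from the empty network.
\[
\begin{array}{c|c|c|c|c}
k & i_k & \bw_1(k)^\top & \bw_2(k)^\top & \bc(\bw(k))^\top\\ \hline
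0 &   & (0,\,0)   & (0,\,0)   & (0,\,0)\\
1 & 2 & (0,\,0)   & (0,\,1/2) & (0,\,1)\\
2 & 1 & (2/3,\,0) & (0,\,1/2) & (2,\,1)\\
3 & 2 & (2/3,\,0) & (1/2,\,0) & (2,\,3/2)
\end{array}
\]
After each move the mover satisfies $c_i=v_i(\bc)$, so the move is a best response by Lemma~\ref{lem:br}(2). The last vector is fixed by $\bv$ and hence equals $\bc^*$.

Step~2 shows why the criterion must be tested on the centralities \emph{after} the move, as it is in our proofs. Before that step agent~2 is the more central one. Yet linking to agent~2 would give agent~1 only $4/3$, whereas the self-loop gives it $2$.

If instead $B_1=B_2$, then every profile that spends both budgets is an equilibrium, and BRD can cycle among such profiles forever. So the profiles $\bw(k)$ in Theorem~\ref{thm:brd} need not converge to a single network.

\section{Conclusion}

Under the standing assumptions of~\cite{BWT}, we have derived its equilibrium characterization and its convergence theorem from the identity $\bc(\by)-\bc(\bw)=\bR(\by)\bg$ and the bound $\bR(\by)\ge\bI$. The same identity shows that the equilibria form a product of simplices, which BRD reaches in finite time when every agent updates infinitely often. Our argument does not estimate that time. A natural next question is how it grows with $n$ when the agents update in cyclic order.

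\end{document}
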